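# Preference-Based Welfare Maximization at the Optimal Ratio: The Price of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a central authority that allocates $N$ agents over $T$ rounds and learns a monotone submodular welfare function by comparing each allocation with the previous one. Welfare is linear in $d$ features, which are available through an oracle. With unlimited computation, regret $\tilde O(d\sqrt T)$ is attainable for every $N$. The recent DO-PL algorithm is tractable, but its regret bound at approximation ratio $1/2$ is linear in $N$. We determine how much of this loss is unavoidable.

The best tractable ratio $\rho^*$ is $1/2$ if submodularity holds only on feasible allocations, and $1-1/e$ if it also holds on their sums. For $d=\lceil\log^2N\rceil$, $4N^2$ actions per agent, a polynomial horizon and small $\varepsilon\ge0$, we prove that the optimal $(\rho^*-\varepsilon)$-regret with polynomially many feature queries is
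$$\min\left\{T^{2/3},\ \sqrt{T/(\varepsilon+1/N)}\right\}$$
up to logarithmic factors. At the optimal ratio, tractability therefore costs a factor $\sqrt N$ once $T\ge N^3$. This factor disappears if the weights are known, the queries are unlimited, or the comparator need not be executed.

## 1. Introduction

An operator who repositions shared vehicles overnight can simulate many placements and read off statistics such as served trips or walking distance. How users weigh these statistics is harder to find out. The operator may only learn whether today's placement was preferred to yesterday's.

The paper [1] formalizes this problem and proposes DO-PL, in which $N$ agents with $K$ actions each run no-regret algorithms on optimistic utilities. For linear, monotone and submodular welfare, DO-PL has regret $\tilde O(N\sqrt{KT}+Nd\sqrt T)$ against half of the optimum. Exhaustive optimistic search has regret $\tilde O(d\sqrt T)$ against the whole optimum.

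Some loss in the ratio is forced by the hardness of submodular maximization [11, 13]. That hardness does not explain the loss in regret. One might hope to combine the best tractable ratio with the statistical rate $d\sqrt T$. No purely information-theoretic argument can exclude this, because exhaustive search attains that rate. We exclude it by counting feature queries and comparisons together. Appendix A discusses related work.

**Contributions** Our main result is a regret lower bound for all algorithms, distributed or not, whose query budget is limited relative to $d$ and $K$ (Theorem 4). Second, we give a polynomial-time centralized algorithm that matches its dependence on $N$, $T$ and $\varepsilon$, up to logarithms and a polynomial in $d$ (Theorem 5). Third, we show that the gap depends on comparing with the previous allocation. This choice, made in [1] for practical reasons, costs a factor $\sqrt N$ (Proposition 7).

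## 2. Problem Setup

Each of $N\ge2$ agents either idles or takes one of $K$ actions. Thus $\mathcal A=\prod_i\mathcal A^i$ with $\mathcal A^i=\{0,e_1,\dots,e_K\}$, and we write $l$ for $e_l$. An allocation is *full* if nobody idles. Starting from $a_0=0$, the authority executes $a_t\in\mathcal A$ in round $t\le T$, where $T\ge2$, and observes whether $a_t\succ a_{t-1}$. We use the assumptions of [1] with unit norm bounds.

**Assumption 1 (Bradley–Terry model)** *Given the past, $\mathbb P(a\succ\tilde a)=1/(1+e^{\gamma(\tilde a)-\gamma(a)})$.*

**Assumption 2 (Linearity)** *On $\mathcal A$, $\gamma(a)=\langle\theta^*,\phi(a)\rangle$, where $\theta^*\in\mathbb R^d$ is unknown, $\|\theta^*\|_2\le1$, $\|\phi(a)\|_2\le1$ and $\phi(0)=0$.*

The submodularity assumption of [1] is stated on $\mathcal A$, while its proof uses $\mathcal A_{aug}=\{a+\tilde a:a,\tilde a\in\mathcal A\}$. We treat both domains.

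**Assumption 3 (Submodularity)** *For a known $\mathcal X\in\{\mathcal A,\mathcal A_{aug}\}$, $\gamma$ is defined on $\mathcal X$. For all $a\le b$ in $\mathcal X$ and unit vectors $e$ with $b+e\in\mathcal X$,*
$$\gamma(a+e)-\gamma(a)\ge\gamma(b+e)-\gamma(b)\ge0.$$

Set $\rho^*=1/2$ if $\mathcal X=\mathcal A$, and $\rho^*=1-1/e$ if $\mathcal X=\mathcal A_{aug}$. As $N$ and $K$ grow, polynomially many evaluations of $\gamma$ cannot beat these ratios by a constant [11, 13]. With $\mathrm{OPT}=\max_{\mathcal A}\gamma$, the *$\rho$-regret* is
$$R_\rho(T)=\mathbb E\sum_{t=1}^T\big(\rho\,\mathrm{OPT}-\gamma(a_t)\big).$$

The authority may query $\phi(a)$ for any $a\in\mathcal A$ at any time without incurring regret. A *$Q$-query algorithm* makes at most $Q$ queries whatever the answers, with each executed allocation counted as one. Its other computation is unrestricted.

For upper bounds, *polynomial time* counts queries, real arithmetic and sampling operations, and solutions of the convex likelihood problem below. The notation $\tilde O$ hides powers of $\log N$ and $\log T$.

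## 3. A Tractable Algorithm at the Optimal Ratio

We first describe the algorithm that will match our lower bound.

### 3.1. Estimation from Comparisons

Let $\hat\theta$ maximize the likelihood of the recorded comparisons over the unit ball. Let $V=I+\sum_jx_jx_j^\top$, where $x_j$ is the feature difference in the $j$-th recorded comparison. The *width* of an allocation is $\sigma(a)=\|\phi(a)\|_{V^{-1}}$.

**Lemma 1 ([18, Lemma 3.1])** *Under Assumptions 1 and 2, there is a known $\beta=O(\sqrt{d\log T})$, $\beta\ge1$, such that with probability at least $1-1/T$, $\|\hat\theta-\theta^*\|_V\le\beta$ throughout the first $T$ comparisons.*

### 3.2. Utility Design

Let $a[s]$ keep each agent of $a$ independently with probability $s$ and idle the others. Put $\omega(s)=1/2$ if $\mathcal X=\mathcal A$, and $\omega(s)=e^{s-1}$ otherwise. Following the potential method of Filmus and Ward [8], define
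$$\psi(a)=\int_0^1\frac{\omega(s)}s\,\mathbb E\,\phi(a[s])\,ds .$$

**Lemma 2** *Under Assumptions 2 and 3, all full allocations $a,o$ satisfy*
$$\gamma(a)+\sum_i\langle\theta^*,\psi(o^i,a^{-i})-\psi(a)\rangle\ge\rho^*\gamma(o).$$

It therefore suffices to find an approximate equilibrium for the common utility $\langle\theta^*,\psi\rangle$. The analysis of DO-PL pays the estimation error once per agent. To avoid this, we let a learner choose an allocation together with a polynomial that encodes a guess of $\theta^*-\hat\theta$.

Fix a small $\delta>0$ and set $\lambda=4d\beta$. Let $k$ be the least integer with $(4\sqrt d)^{-k}\le\delta/N$. Let $\mathcal P$ consist of the polynomials $1\pm g^\alpha/2$ on $g\in[-1,1]^d$, where $g^\alpha$ is a monomial of degree between $1$ and $k$. For a polynomial $P$, and a distribution $\mu$ on pairs $(P,o)\in\mathcal P\times[K]^N$, define
$$\vartheta_P(g)=P(g)\hat\theta+\lambda V^{-1/2}\nabla P(g),\qquad Z(g)=\mathbb E_\mu P(g),\qquad x^i_l(g)=\frac{\mathbb E_\mu[P(g)\mathbf 1\{o^i=l\}]}{Z(g)}.$$
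Let $x(g)$ be the product distribution with these marginals.

A *run* applies exponential weights to the pairs $(P,o)$. One step with current distribution $\mu$ is as follows.

1. Draw $g$ with density $\prod_j\cos^2(\pi g_j/2)$. Draw $a\sim x(g)$, a uniform $s\in[0,1]$, and $b=a[s]$.
2. Query all allocations $(l,b^{-i})$. Also query the $N$ nonempty prefixes of $a$ under a uniformly random order of the agents.
3. Give each pair the reward
$$\hat r(P,o)=\frac{\omega(s)}{Z(g)}\sum_i\big\langle\vartheta_P(g),\ \phi(o^i,b^{-i})-\phi(a^i,b^{-i})\big\rangle. \tag{1}$$

The procedure $\mathrm{Shortlist}(\hat\theta,V,\eta)$ considers each pair $(i,l)$ in turn. It fixes agent $i$ at action $l$ and performs $\lceil\delta^{-1}\log(2/\eta)\rceil$ independent runs on the other agents, with features $\phi(l,\cdot)-\phi(l,0)$. It returns the list $\mathcal L$ of all queried allocations. It executes nothing.

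**Lemma 3** *Let Assumptions 2 and 3 hold, with $\|\hat\theta\|_2\le1$, $V\succeq I$, $\beta\ge1$ and $\|\hat\theta-\theta^*\|_V\le\beta$. Put $\Gamma=76\,d^{3/2}\beta H_N$, where $H_N=\sum_{j\le N}1/j$. For suitable $\delta$ and run length, Shortlist takes time $\mathrm{poly}(N,K,d,\beta,1/\eta)$, and with probability at least $1-\eta$,*
$$\max_{\mathcal L}\gamma+\Gamma\max_{\mathcal L}\sigma\ \ge\ \Big(\rho^*+\frac1{3N}\Big)\mathrm{OPT}-\eta .$$

The list thus contains a good allocation or an informative one.

### 3.3. The Algorithm

For a target ratio $\rho^*-\varepsilon$, set
$$\bar\varepsilon=\varepsilon+\frac1{3N},\qquad U=3(\Gamma+2\beta)^2d\log(1+4T),\qquad\nu=\min\Big\{(U/T)^{1/3},\sqrt{U/(\bar\varepsilon T)}\Big\}.$$

**Algorithm 1.** Repeat until $T$ rounds have been used:

1. Compute $\hat\theta$, $V$ and $\mathcal L=\mathrm{Shortlist}(\hat\theta,V,T^{-2})$.
2. Let $\hat a$ maximize $\langle\hat\theta,\phi(\cdot)\rangle$ and let $b$ maximize $\sigma$ over $\mathcal L$. Put $E=(\Gamma+2\beta)\sigma(b)$.
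3. If $E\le\max\{\nu,\ \bar\varepsilon\langle\hat\theta,\phi(\hat a)\rangle/2\}$, execute $\hat a$ in all remaining rounds.
4. Otherwise execute $0$ and then $b$, and record their comparison.

## 4. Theoretical Guarantees

All statements hold for either choice of $\mathcal X$. The proofs are in Appendix B.

**Theorem 4 (Lower bound)** *There is an absolute constant $c>0$ with the following property. Let $2\le d\le N$ and let $K\ge4N^2$ be even. Let $\varepsilon\ge0$ and an integer $m\ge1$ satisfy $\varepsilon+m/N\le c$. Suppose that*
$$T\le Q\le\min\{c\,e^{cd},\,K^{m/2}\}.$$
*Then every randomized $Q$-query algorithm has an instance satisfying Assumptions 1–3 on which*
$$R_{\rho^*-\varepsilon}(T)\ \ge\ c\,\min\left\{T,\ (dT)^{2/3},\ d\sqrt{\frac T{\varepsilon+m/N}}\right\}.$$

**Theorem 5 (Upper bound)** *Under Assumptions 1–3, for every $\varepsilon\in[0,1/4]$, Algorithm 1 runs in polynomial time and satisfies*
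$$R_{\rho^*-\varepsilon}(T)\le\tilde O\left(\min\left\{d^{5/3}T^{2/3},\ d^{5/2}\sqrt{\frac T{\varepsilon+1/N}}\right\}\right).$$

Take $K=4N^2$ and $d=\lceil\log^2N\rceil$. For large $N$, every polynomial query budget then satisfies the hypothesis of Theorem 4 with constant $m$. This gives the following.

**Corollary 6** *Let $K=4N^2$, $d=\lceil\log^2N\rceil$, $T\le N^{O(1)}$ and $0\le\varepsilon\le c/2$. For large $N$, the best worst-case $(\rho^*-\varepsilon)$-regret with polynomially many queries is $\min\{T^{2/3},\sqrt{T/(\varepsilon+1/N)}\}$, up to powers of $\log N$.*

These results show how far the factor $N$ in the bound of [1] can be reduced.

- On $\mathcal A_{aug}$ at ratio $1/2$, it can be replaced by logarithms and a factor $d^{3/2}$.
- On $\mathcal A_{aug}$, the ratio can be raised to $1-1/e$. A factor $\sqrt N$ is then necessary and sufficient.
- On $\mathcal A$, the factor $\sqrt N$ is necessary and sufficient already at ratio $1/2$.

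The lower bound needs all three difficulties of the model.

**Proposition 7** *Let Assumptions 1–3 hold.*

*(a) If $\theta^*$ is known, $R_{\rho^*}(T)\le O(1)$ is attainable in polynomial time.*

*(b) With unlimited queries, $R_1(T)\le\tilde O(d\sqrt T)$ is attainable.*

*(c) If $a_t$ may be compared with any allocation without executing it, $R_{\rho^*}(T)\le\tilde O(d^{5/2}\sqrt T)$ is attainable in polynomial time.*

Parts (a) and (b) are essentially known and are included for comparison.

## 5. The Hard Instances

Think of the agents as trucks divided among $d-1$ districts. Each district has two sides, and an unknown sign vector $\xi$, which is part of $\theta^*$, records the better side. The optimum uses one hidden location per truck on the better side. There are too many combinations of locations to find it by queries.

An authority that knows $\xi$ obtains about $\rho^*\mathrm{OPT}$ by sending every truck to the better side. Trucks on the wrong side incur a small penalty, which saturates at order $\Delta$. A large deployment chosen without knowledge of $\xi$ has about half of its trucks on the wrong side. It pays the whole penalty, so its welfare says nothing about $\xi$. Until $\xi$ is partly known, only allocations that idle over 90% of the trucks are informative.

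Scale the welfare by $s\le1$. The authority must either pay order $s\Delta T$, or execute about $d^2/(s\Delta)^2$ nearly empty allocations at cost of order $s$ each. The penalty counts as regret when $\Delta\gtrsim\varepsilon+m/N$. Optimizing over $s$ and $\Delta$ gives the rate in Theorem 4.

The main difficulty is that a saturating penalty is nonlinear in $\xi$. We must represent it with $d$ features that do not disclose $\xi$, while keeping exact submodularity.

## 6. Conclusion

Near the optimal ratio, limiting feature queries changes the statistical rate of preference-based welfare maximization. We have determined this change in $N$, $T$ and $\varepsilon$. A polynomial gap in $d$ remains, and the lower bound needs $K\ge4N^2$. We have not treated the curvature-dependent ratios of [1]. Whether independent learners can attain the upper bound is also open.

## Appendix A. Related work

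**Submodular bandits** Approximation regret goes back to Kakade et al. [12]. For $n$ items and rank $r$, Wan and Zhang [7] obtain $(1-1/e)$-regret $\tilde O((nr^2)^{1/3}T^{2/3})$ over matroids, and Quinn and Aggarwal [6] extend this to noisy values. Nikolaou and Terzi [5] obtain $\tilde O(r\sqrt{nT})$ under a cardinality constraint with exact values. Like us, they pay for exploration with a surplus of order $1/r$ in the ratio. These results allow adversarial rewards and use no features. The horizon-free bounds of [6] at smaller ratios need noise that shrinks with the reward, which comparisons do not provide.

The closest lower bound is that of Tajdini et al. [19]. It has a $T^{2/3}$ regime caused by costly informative actions, a mechanism familiar from partial monitoring [3]. Its benchmark is a robust greedy solution, so it does not bound $(1-1/e)$-regret from below. It is also information-theoretic, whereas Proposition 7(b) rules out such a bound in our setting. Chen and Crawford [4] give algorithms for unknown combinations of submodular features. Here, as in [1], only the true combination is assumed submodular.

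**Query complexity** Our unperturbed profiles and the hidden optimum follow [11, 13, 14, 20]. Horel and Singer [10] show that small adversarial errors obstruct maximization. Pedramfar and Aggarwal [15] show that querying only bases lowers the optimal ratio to $1/2$. These works concern the ratio. Our saturating penalty and its linear representation give a regret lower bound at ratios that are attainable.

**Tools for the upper bound** Lemma 2 adapts [8] on $\mathcal A_{aug}$ and the hybrid argument of [21] on $\mathcal A$. Fixing one element to gain a surplus is standard [2, 8]. Lemma 3 borrows the idea of tilting from stochastic localization [16], a trace bound in the spirit of [17], and integration by parts as in [9].

## Appendix B. Analysis

Auxiliary notation is local to each proof.

### B.1. Technical background

We first construct the continuous profile behind the hard instances. Let $h=1/1600$ and fix:

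- a smooth nondecreasing $q$ with $q=0$ on $(-\infty,1/40]$ and $q=1$ on $[1/20,\infty)$;
- a number $\tau\in(0,1/40]$ with $2\tau\|q''\|_\infty\le h$;
- a smooth $\chi$ with $\chi(u)=u$ for $|u|\le\tau$, $|\chi|\le2\tau$ and $0\le\chi'\le1$.

For $x,v,w\ge0$, write $y=v+w$ and $u=(w-v)/2$. Define
$$p(v,w)=q(w-\chi(u))+q'(w-\chi(u))\,\chi(u).$$
This approximates $q(w)$, and it is affine in $u$ for fixed $y$ when $|u|\le\tau$. With $q'$ and $q''$ evaluated at $w-\chi(u)$,
$$\partial_vp=q''\chi\chi'/2,\qquad\partial_wp=q'+q''\chi\,(1-\chi'/2).$$
Hence
$$|\partial_vp|\le h,\qquad|\partial_wp-q'|\le h. \tag{2}$$

The remaining choices depend on $\mathcal X$.

| $\mathcal X$ | Domain | $F_0$ | $c_0$ | $B(v)$ |
|---|---|---|---|---|
| $\mathcal A$ | $x+y\le1$ | $x+y-xy-y^2/2$ | $1/2+4h$ | smooth and nondecreasing, $0$ for $v\le2/3$, $\lVert q'\rVert_\infty$ for $v\ge3/4$ |
| $\mathcal A_{aug}$ | $x\le1,\ y\le2$ | $1-(1-x)e^{-y}$ | $1$ | $0$ |

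In both cases $|F_0-c_0|\le1$ and $c_0\ge\rho^*+4h$. Set
$$F(x,v,w)=F_0+\Delta\big[p\,(F_0-c_0)+hy+wB(v)\big].$$

**Lemma 8** *There are absolute constants $\Delta_0\in(0,1]$ and $C_0$ such that the following hold for $0<\Delta\le\Delta_0$.*

*(i) All first partial derivatives of $F$ are nonnegative and all second partial derivatives are nonpositive. At $x=0$, $\partial_xF\le\partial_vF$.*

*(ii) $F(x,0,0)=x$ and $0\le F\le2$.*

*(iii) If $y\le1$ and $|u|\le\tau$, then $F(0,v,w)=f_0(y)+\Delta f_1(y)(v-w)$, where $|f_1|\le C_0$ and $f_1(y)=0$ for $y\ge1/10$.*

*(iv) If $y\le1$, then $F(0,v,w)\le\rho^*+C_0\Delta$. The bound improves to $1/5$ if $y<1/10$, and to $\rho^*-3h\Delta$ if $|u|\le\tau$.*

**Proof** The domains are compact, so all derivatives of order at most two of the bracket defining $F$ are bounded. Take $\Delta_0$ small enough that $1+\Delta p\ge1/2$.

(i) We have
$$\partial_xF=(1+\Delta p)\,\partial_xF_0,\qquad\partial_vF=(1+\Delta p)\,\partial_yF_0+\Delta\big[\partial_vp\,(F_0-c_0)+h+wB'(v)\big].$$
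The last bracket is nonnegative by (2). Both $\partial_xF_0$ and $\partial_yF_0$ are nonnegative, and they agree at $x=0$. This proves the claims about $\partial_xF$ and $\partial_vF$. Also $\partial_x^2F=0$.

On $\mathcal A_{aug}$, $F=1-(1-x)R+h\Delta y$ with $R=e^{-y}(1+\Delta p)$. The first partials of $R$ are $-e^{-y}(1+O(\Delta))$ and its second partials are $e^{-y}(1+O(\Delta))$. The remaining signs follow.

On $\mathcal A$, every second partial other than $\partial_x^2F$ is $-1+O(\Delta)$. By (2),
$$\partial_wF\ge\tfrac12(1-x-y)+\Delta\big[q'\,(F_0-c_0)+B(v)\big].$$
For small $\Delta$, this is nonnegative when $1-x-y\ge1/20$. Otherwise the bracket is nonnegative, by three cases:

- If $x\ge1/10$, then $F_0=\frac12+\frac12x^2-\frac12(1-x-y)^2\ge\frac12+\frac3{800}\ge c_0$.
- If $w\ge1/10$, then $w-\chi(u)\ge1/20$, so $q'=0$.
- If neither holds, then $v\ge3/4$, so $B(v)=\|q'\|_\infty$.

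(ii) Use $p(0,0)=0$, part (i), and $F\le1+O(\Delta)$.

(iii) Here $v\le1/2+\tau$, so $B(v)=0$. Moreover $p=q(y/2)+q'(y/2)u$. The claim follows with $f_1(y)=-q'(y/2)(F_0(0,y)-c_0)/2$.

(iv) The first two bounds follow from $F_0(0,y)\le\min\{y,\rho^*\}$. The second implies the third when $y<1/10$. If $y\ge1/10$ and $|u|\le\tau$, then $p=1$ and $B(v)=0$. Thus $F\le\rho^*+\Delta(\rho^*-c_0+h)\le\rho^*-3h\Delta$. ∎

### B.2. Proof of Theorem 4

Take $c\le h\Delta_0$. For a small absolute constant $c_1$, set
$$\Delta=\max\Big\{\frac{\varepsilon+m/N}h,\ \min\{\Delta_0,(d^2/T)^{1/3}\}\Big\}\le\Delta_0,\qquad s=c_1\min\Big\{1,\frac d{\sqrt{\Delta^3T}}\Big\}.$$
Then $s\Delta T=c_1\min\{\Delta T,d\sqrt{T/\Delta}\}$. This is at least a constant times the minimum in the theorem. It therefore suffices to show that the regret is at least $hs\Delta T/2$ on average over a random instance.

**The welfare.** Put $D=d-1$ and split the agents into $D$ blocks of size at most $2N/D$. Give half of each agent's actions the sign $+1$ and the other half the sign $-1$. Draw $\xi$ uniformly from $\{\pm1\}^D$. An action in block $j$ is *aligned* if its sign is $\xi_j$. Draw a full allocation $o$ by independently giving each agent a uniform aligned action.

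For $a\in\mathcal X$, consider the agent–action pairs in its support. Suppose that $n_+$ are aligned, $n_-$ are not, and $k$ belong to $o$. Define $\gamma=sf_{\xi,o}$, where
$$f_{\xi,o}(a)=F\Big(\frac{(k-m)_+}N,\ \frac{n_+-(k-m)_+}N,\ \frac{n_-}N\Big).$$

Regard this as a function of the three counts $(k,n_+-k,n_-)$, extended to real values. On either side of $k=m$, its partial derivatives are nonnegative and nonincreasing in every count, by Lemma 8(i). Across $k=m$, the derivative in $k$ drops from $\partial_vF/N$ to $\partial_xF/N$, and the other two are continuous. Marginal gains of new pairs are therefore nonnegative and nonincreasing. A repeated pair has gain zero. So Assumption 3 holds.

By Lemma 8(i) and (ii), $\gamma(o)\ge s(1-m/N)$. Hence
$$(\rho^*-\varepsilon)\,\mathrm{OPT}\ge s(\rho^*-h\Delta). \tag{3}$$

**The features.** For $a\in\mathcal A$, let $y(a)$ be the fraction of active agents. Let $z_j(a)$ be $1/N$ times the sum of the signs used in block $j$. Then $|z_j|\le2/D$ and $\langle\xi,z(a)\rangle=(n_+-n_-)/N$. Put $\zeta(a)=\Delta f_1(y(a))\,z(a)$ and
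$$\theta^*=\frac1{\sqrt2}\Big(1,\frac\xi{\sqrt D}\Big),\qquad\phi(a)=\sqrt2\,s\,\Big(f_{\xi,o}(a)-\langle\xi,\zeta(a)\rangle,\ \sqrt D\,\zeta(a)\Big). \tag{4}$$
Then $\langle\theta^*,\phi\rangle=\gamma$, $\|\theta^*\|_2=1$, $\phi(0)=0$ and $\|\phi\|_2=O(s)$. Assumption 2 holds for small $c_1$.

Call $a$ *sparse* if $y(a)<1/10$, and *revealing* if $|\langle\xi,z(a)\rangle|>2\tau$. Note that $\zeta(a)=0$ unless $a$ is sparse.

**Step 1: the optimum stays hidden.** Let $f_\xi(a)=F(0,n_+/N,n_-/N)$, which equals $f_{\xi,o}(a)$ when $k\le m$. Consider a second experiment in which $f_\xi$ replaces $f_{\xi,o}$, both in the welfare and in (4). Given $\xi$, this experiment is independent of $o$.

Couple it with the real experiment. The two agree unless the second queries an allocation with $k>m$. This has probability at most
$$Q\binom N{m+1}\Big(\frac2K\Big)^{m+1}\le K^{m/2}K^{-(m+1)/2}\le\frac1{2N}\le\frac{h\Delta}2 .$$
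All welfare values lie in $[0,2s]$, so the expected total welfares differ by at most $hs\Delta T$. By (3), the average regret is at least
$$s\,\mathbb E\sum_t\ell(a_t),\qquad\ell(a)=\rho^*-2h\Delta-f_\xi(a), \tag{5}$$
where the expectation is in the second experiment.

**Step 2: only a cheap discovery of $\xi$ can help.** Put $C_1=C_0+2h$. By Lemma 8(iv):

- $\ell\ge-C_1\Delta$ on all allocations;
- $\ell\ge h\Delta$ on non-revealing allocations;
- $\ell\ge1/4$ on sparse allocations.

Let $n=4(C_1+h)\Delta T$. The *cutoff* is the moment just before the algorithm executes a sparse allocation for the $(\lfloor n\rfloor+1)$-st time, or the end of play if it never does. Let $\mathcal E$ be the event that a revealing allocation is queried or executed before the cutoff.

Outside $\mathcal E$, either all executed allocations are non-revealing, or more than $n$ are sparse. In the first case $\sum_t\ell(a_t)\ge h\Delta T$. In the second, $\sum_t\ell(a_t)\ge n/4-C_1\Delta T=h\Delta T$. Thus
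$$\mathbb E\sum_t\ell(a_t)\ge\Delta T\big(h-(C_1+h)\,\mathbb P(\mathcal E)\big). \tag{6}$$

**Step 3: a cheap discovery is unlikely.** By Lemma 8(iii), the second experiment answers every non-revealing query with
$$\phi_0(a)=\sqrt2\,s\,\big(f_0(y(a)),\sqrt D\,\zeta(a)\big),$$
which does not depend on $\xi$. Consider a third experiment that uses the oracle $\phi_0$ and the welfare $\langle\theta^*,\phi_0\rangle$ everywhere. It agrees with the second until the first revealing query, so $\mathcal E$ has the same probability in both.

In the third experiment, let $H$ consist of the algorithm's random seed and the comparison outcomes before the cutoff. Then $H$ determines all queries before the cutoff.

Flipping $\xi_j$ changes only the welfare of nonzero sparse allocations, each by at most $4C_0s\Delta/D$. *Each executed allocation enters at most two comparisons.* Hence at most $2n$ comparisons in $H$ are affected, and each logit changes by at most $8C_0s\Delta/D$.

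Bernoulli laws whose logits differ by $b$ have KL divergence at most $b^2/8$. By the chain rule, the laws of $H$ before and after the flip have divergence at most $16nC_0^2s^2\Delta^2/D^2$. Independence of the signs and convexity of the divergence give
$$I(\xi;H)\le\sum_{j=1}^DI(\xi_j;H\mid\xi_{-j})\le\frac{16nC_0^2s^2\Delta^2}D\le C_2c_1^2D$$
for an absolute constant $C_2$. The last step uses $s^2\Delta^3T\le c_1^2d^2\le4c_1^2D^2$.

Suppose instead that $\xi$ were independent of $H$. Since $\|z(a)\|_2^2\le4/D$, Hoeffding's inequality would bound the probability of $\mathcal E$ by
$$2Qe^{-\tau^2D/2}\le p_0:=2c\,e^{-\tau^2D/4},$$
provided that $c\le\tau^2/8$. Data processing between the joint law of $(\xi,H)$ and the product of its marginals now yields
$$\mathbb P(\mathcal E)\le\frac{I(\xi;H)+\log2}{\log(1/p_0)}\le\frac{4C_2c_1^2}{\tau^2}+\frac{\log2}{\log(1/(2c))}.$$
Choose $c_1$ and then $c$ so small that this is at most $h/(2(C_1+h))$. By (5) and (6), the average regret is at least $hs\Delta T/2$. ∎

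### B.3. Proof of Lemma 2

The definition of $\psi$ gives
$$\psi(o^i,a^{-i})-\psi(a)=\int_0^1\omega(s)\,\mathbb E\big[\phi(o^i,a[s]^{-i})-\phi(a^i,a[s]^{-i})\big]ds. \tag{7}$$
Put $G(s)=\mathbb E\gamma(a[s])$ and $D(s)=\sum_i\mathbb E[\gamma(o^i,a[s]^{-i})-\gamma(0,a[s]^{-i})]$. The sum in the lemma equals $\int_0^1\omega\,(D-G')$.

On $\mathcal A_{aug}$, we have $\gamma(o)\le\mathbb E\gamma(a[s]+o)\le G(s)+D(s)$. The claim follows from $\int_0^1e^{s-1}(G+G')\,ds=\gamma(a)$.

On $\mathcal A$, let $J(s)$ be the expected welfare when the agents dropped from $a[s]$ play their actions in $o$. Then $-J'(s)$ is the sum over $i$ of the expected gain from replacing $a^i$ by $o^i$ in this hybrid allocation. By monotonicity, each gain is at most the gain from replacing $0$ by $o^i$. By submodularity, the sum is at most $D(s)$. So $\int_0^1D\ge\gamma(o)-\gamma(a)$. Since $\int_0^1G'=\gamma(a)$, the claim follows. ∎

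### B.4. Proof of Lemma 3

We first analyze runs on an instance with at most $N$ agents, $\|\phi\|_2\le2$ and $0\le\gamma\le1$. Let $o^*$ be a full optimal allocation. Define
$$\Psi(x)=\mathbb E_{a\sim x}\psi(a),\qquad\Lambda(o,x)=\sum_i\big[\Psi(o^i,x^{-i})-\Psi(x)\big].$$
By (7), $\|\Lambda\|_2\le4N$, and given $\mu$ the reward (1) has mean
$$r_\mu(P,o)=\mathbb E_g\big[\langle\vartheta_P(g),\Lambda(o,x(g))\rangle/Z(g)\big].$$

**Running time.** We have $|\mathcal P|\le2(d+1)^k\le2(4\sqrt d\,N/\delta)^2$. For fixed $P$, the reward is additive over agents. So $\mu$ is a mixture of $|\mathcal P|$ product distributions and can be maintained in polynomial time. Since $P,Z\in[1/2,3/2]$, we have $|\hat r|\le4N(3+\lambda k)$. Exponential weights over $|\mathcal P|K^N$ experts therefore reaches average regret at most $\delta$ in polynomially many steps, for every reward sequence.

**Quantiles.** Let $M$ and $S$ be the largest welfare and width queried in one run. Let $M_0$ and $S_0$ be the smallest numbers with $\mathbb P(M>M_0)\le\delta$ and $\mathbb P(S>S_0)\le\delta$.

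**The learner's reward is small.** Since $\Psi(x)=\sum_lx^i_l\Psi(l,x^{-i})$ for every $i$, the definition of $x(g)$ gives
$$\mathbb E_\mu[P(g)\Lambda(o,x(g))]=0.$$
The quotient rule gives $\partial_jx^i_l=\mathbb E_\mu[\partial_jP\,(\mathbf 1\{o^i=l\}-x^i_l)]/Z$. Hence
$$\frac\partial{\partial g_j}\Psi(x(g))=\mathbb E_\mu[\partial_jP(g)\,\Lambda(o,x(g))]/Z(g).$$
Together these identities show that
$$\mathbb E_\mu r_\mu=\lambda\,\mathbb E_g\operatorname{div}_g\big(V^{-1/2}\Psi(x(g))\big).$$
The density of $g$ vanishes on the boundary of the cube. Its score has coordinates $-\pi\tan(\pi g_j/2)$, each with second moment $\pi^2$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E_\mu r_\mu\le\pi\lambda\sqrt d\,\big(\mathbb E_g\|\Psi(x(g))\|_{V^{-1}}^2\big)^{1/2}.$$

Since $\omega\le1$ and $\int_0^1\binom Njs^{j-1}(1-s)^{N-j}ds=1/j$, we have $\|\psi(a)\|_{V^{-1}}\le\sum_j\mathbb E\,\sigma(a_{(j)})/j$. Here $a_{(j)}$ is the random prefix of length $j$. These prefixes are queried, and $S\le2$. By Jensen's inequality, at every step,
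$$\mathbb E\,\mathbb E_\mu r_\mu\le\pi\lambda\sqrt d\,H_N(\mathbb ES^2)^{1/2}\le\pi\lambda\sqrt d\,H_N(S_0+2\sqrt\delta). \tag{8}$$

**A fixed comparator earns the shortfall.** Let $u=V^{1/2}(\theta^*-\hat\theta)/\lambda$, so that $\|u\|_1\le1/(4\sqrt d)$. Define
$$P_*(g)=\sum_{j=0}^k\langle u,g\rangle^j/j!.$$
Its nonconstant coefficients have total absolute value at most $e^{1/4}-1<1/2$. Thus $P_*$ lies in the convex hull of $\mathcal P$. Rewards are linear in $P$, so the regret bound applies to $(P_*,o^*)$. Differentiating gives
$$\vartheta_{P_*}(g)=P_*(g)\,\theta^*-(\theta^*-\hat\theta)\langle u,g\rangle^k/k!.$$
The last term has norm at most $2\delta/N$, so it changes $r_\mu$ by at most $16\delta$.

Suppose that $M_0\le\rho^*\mathrm{OPT}$. The sampled allocation $a$ is queried, so $\gamma(a)\le M_0+\mathbf 1\{M>M_0\}$. Lemma 2 and $P_*/Z\in[1/3,3]$ give, at every step,
$$\mathbb E\,r_\mu(P_*,o^*)\ge\tfrac13(\rho^*\mathrm{OPT}-M_0)-19\delta. \tag{9}$$
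Combine (8), (9) and the regret bound. Since $3\pi\lambda\sqrt d\,H_N\le\Gamma/2$,
$$\rho^*\mathrm{OPT}\le M_0+\tfrac\Gamma2S_0+\Gamma\sqrt\delta+60\delta .$$
This also holds trivially if $M_0>\rho^*\mathrm{OPT}$. Choose $\delta=(\eta/(\Gamma+60))^2$, so that the last two terms sum to at most $\eta$.

Each run has $M\ge M_0$ with probability at least $\delta$, and likewise $S\ge S_0$. With probability at least $1-\eta$, the union of the repeated runs reaches both thresholds. It then satisfies
$$\max\gamma+\tfrac\Gamma2\max\sigma\ge\rho^*\mathrm{OPT}-\eta. \tag{10}$$

**Fixing one agent.** Return to the original instance. By submodularity, some agent $i$ has an optimal action $l$ with $\gamma(l,0)\ge\mathrm{OPT}/N$. The residual welfare $\gamma(l,\cdot)-\gamma(l,0)$ satisfies Assumption 3 and has optimum $\mathrm{OPT}-\gamma(l,0)$. Its queried widths are at most $2\max_{\mathcal L}\sigma$. Applying (10) to it gives
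$$\max_{\mathcal L}\gamma+\Gamma\max_{\mathcal L}\sigma\ge\rho^*\mathrm{OPT}+(1-\rho^*)\gamma(l,0)-\eta.$$
Finally, $1-\rho^*\ge1/3$. ∎

### B.5. Proofs of Theorem 5 and Proposition 7

We use the standard elliptical potential bound. Let $V_j$ be the matrix before the $j$-th recorded comparison. Since $\|x_j\|_2\le2$ and $z\le3\log(1+z)$ on $[0,4]$,
$$\sum_j\|x_j\|_{V_j^{-1}}^2\le3\log\det V\le3d\log(1+4T). \tag{11}$$

**Proof of Theorem 5** Write $\rho=\rho^*-\varepsilon$, $\eta=T^{-2}$ and $\hat\gamma=\langle\hat\theta,\phi\rangle$. The conclusions of Lemmas 1 and 3 hold throughout with probability at least $1-2/T$. Their failure adds at most $2$ to the regret. When they hold, $|\hat\gamma-\gamma|\le\beta\sigma(b)\le E$ on $\mathcal L$, and
$$\gamma(\hat a)\ge(\rho+\bar\varepsilon)\,\mathrm{OPT}-E-\eta. \tag{12}$$

Suppose the algorithm commits. Then either $E\le\nu$, or $E\le\bar\varepsilon(\mathrm{OPT}+E)/2$ and hence $E\le\bar\varepsilon\,\mathrm{OPT}$. By (12), each remaining round costs at most $\nu+\eta$.

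Suppose it explores. Then $\hat\gamma(\hat a)<2E/\bar\varepsilon$, so (12) gives $\rho\,\mathrm{OPT}\le4E/\bar\varepsilon+\eta$. Also $\mathrm{OPT}\le1$ and $E>\nu$. Each of the two rounds therefore costs at most
$$E^2\min\{\nu^{-2},4/(\bar\varepsilon\nu)\}+\eta.$$

By (11), the values $E^2$ of all exploring iterations sum to at most $U$. Hence
$$R_\rho(T)\le T\nu+2U\min\{\nu^{-2},4/(\bar\varepsilon\nu)\}+3\le9T\nu+3.$$
Substituting $U=\tilde O(d^5)$ proves the bound. There are at most $T$ calls to Shortlist, so the running time is polynomial. ∎

**Proof of Proposition 7** (a) Apply Lemma 3 with $\hat\theta=\theta^*$, $\beta=1$, $V=(\Gamma T)^2I$ and $\eta=1/T$. Execute the best allocation of the list throughout.

(b) Record every comparison, and let $a_t$ maximize $\hat\gamma(a)+\beta\|\phi(a)-\phi(a_{t-1})\|_{V^{-1}}$ over $\mathcal A$. On the event of Lemma 1,
$$\mathrm{OPT}-\gamma(a_t)\le2\beta\|\phi(a_t)-\phi(a_{t-1})\|_{V^{-1}}.$$
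Sum over $t$ using Cauchy–Schwarz and (11).

(c) In each round, compute $\mathcal L$ and execute $\hat a$. Record its comparison with the $b\in\mathcal L\cup\{0\}$ that maximizes $W=\|\phi(b)-\phi(\hat a)\|_{V^{-1}}$. The triangle inequality gives $\max_{\mathcal L}\sigma\le2W$. As in (12), the round costs at most $2(\Gamma+2\beta)W+T^{-2}$. Cauchy–Schwarz and (11) give total regret $\tilde O(d^{5/2}\sqrt T)$. ∎
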